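# Identification Through Heteroskedasticity When Only Copulas Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification through heteroskedasticity is studied in the Gaussian copula vector autoregression. There are $K$ variables and $R$ regimes. The latent impact matrix is common to the regimes, while the shock variances, the dynamics and the unknown monotone transformations of the variables may all change. The data then determine one innovation correlation matrix per regime but no innovation variance, and the classical two-regime argument fails. We show that the structural shocks are generically globally identified if and only if $(K-2)(R-2)\ge3$. In particular, three regimes are necessary and sufficient for five or more variables. For generic recursive systems we find the identified set of causal graphs. Two regimes orient every edge that lies on a cycle of the skeleton, and further regimes add nothing. Consistent rank-based estimators are given, with growing dimension in the recursive case.

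## 1 Introduction

Cordoni and Sancetta (2023) study causal inference for time series that follow a Gaussian vector autoregression (VAR) after an unknown monotone transformation of each variable. They estimate the innovation covariance matrix from ranks and apply the PC algorithm to it. This requires a recursive system, and it leaves undirected the edges that conditional independence cannot orient. Their conclusion lists identification through heteroskedasticity among the things that the framework does not cover.

There is an obstacle to such an extension. In a linear VAR, two regimes have innovation covariance matrices $\Sigma_r=H\Lambda_rH'$ with $\Lambda_r$ diagonal, and the columns of the impact matrix $H$ are the eigenvectors of $\Sigma_2\Sigma_1^{-1}$. A copula model leaves the marginal distributions unrestricted. When it is applied regime by regime, it standardizes each latent variable separately in each regime. Only the correlation matrix of $\Sigma_r$ survives, and the eigenvectors are lost.

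We therefore ask: *can changes in the shock variances identify the shocks when no variance is observed, and how many regimes does this take?* The same question arises in a linear VAR whose variables are measured in units that differ across regimes in an unknown way.

We answer it for every number of variables $K$ and of regimes $R$. Without zero restrictions, generic global identification holds exactly when $(K-2)(R-2)\ge3$. Bivariate systems are generically unidentified however many regimes there are, while large systems need only one regime more than in the classical theory. When $(K-2)(R-2)=2$ the model is locally identified, but there can be a second solution that approximately transposes the impact matrix.

For recursive systems the answer is graphical. Two regimes orient every edge whose endpoints are also joined by another path. The remaining edges can be reversed whenever Markov equivalence permits. For instance, if $K\ge3$ and the causal graph is complete, the PC algorithm orients nothing, whereas two copulas select one of the $K!$ Choleski orderings.

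### 1.1 Relation to Other Work

Identification through heteroskedasticity was developed by Sentana and Fiorentini (2001), Rigobon (2003) and Lanne and Lütkepohl (2008). Milunovich (2026) gives a recent necessary and sufficient formulation. These results use covariance matrices measured on a common scale. Bacchiocchi and Fanelli (2015) and Bacchiocchi and Kitagawa (2024) let the structural coefficients change subject to specified restrictions, and give rank conditions for local identification. Here each row of the impact matrix is rescaled by an unknown factor in each regime, and identification is global.

In causal discovery, changing noise distributions are exploited by Rothenhäusler et al. (2015), Peters et al. (2016) and Ghassami et al. (2017). Montagna (2026) and Montagna and Locatello (2026) identify acyclic graphs with general nonlinear mechanisms from two auxiliary environments. Their mechanisms are more general than ours, but the map from shocks to observations must be the same in all environments. In the present model, no structural equation for the observed variables need be invariant. To our knowledge, neither Theorem 1 nor Theorem 2 below has a counterpart in this literature.

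Several ideas in the proofs are borrowed. Comparing the tangent spaces of two parametrizations at a generic point is familiar from global rigidity (Connelly, 2005) and tensor decomposition (Chiantini and Ottaviani, 2012). The use of two spanning trees in Lemma S.1 comes from the theory of parallel redrawings (Whiteley, 1996). Products along cycles are the classical invariants of diagonal similarity (Engel and Schneider, 1973). Proposition 1 uses matrix scaling (Marshall and Olkin, 1968). The step particular to this paper is that the comparison of tangent spaces yields a linear equation for each unknown ratio of scales.

### 1.2 Outline of the Paper

Section 2 defines the model and Section 3 states the identification results. Section 4 gives two estimation algorithms, which are analysed in Section 5. Section 6 concludes. The proofs are in the Supplementary Material that follows.

## 2 The Model

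Let $K,R\ge2$ and write $[m]=\{1,\dots,m\}$. In regime $r\in[R]$ we observe a stationary process $X^{(r)}$ with values in $\mathbb R^K$. The regime labels are known. There are unknown strictly increasing functions $f_{r,k}$ such that $Z^{(r)}_{t,k}=f_{r,k}(X^{(r)}_{t,k})$ satisfies
$$
Z^{(r)}_t=A_rZ^{(r)}_{t-1}+\varepsilon^{(r)}_t,\qquad \varepsilon^{(r)}_t=H\xi^{(r)}_t,\qquad \xi^{(r)}_t\ \text{i.i.d. } N(0,\Lambda_r). \tag{1}
$$
The matrix $A_r$ has spectral radius below one, $H$ is invertible, and $\Lambda_r=\operatorname{diag}(\lambda_{r,1},\dots,\lambda_{r,K})$ has a positive diagonal. After standardization, each regime is a Gaussian copula VAR, as in Cordoni and Sancetta (2023) and Fan et al. (2023).

We call $(H,\Lambda_1,\dots,\Lambda_R)$ a *structure*, and define
$$
\Sigma_r=H\Lambda_rH',\qquad Q_r=\operatorname{diag}(\Sigma_r)^{-1/2}H\Lambda_r^{1/2},\qquad \Xi_r=Q_rQ_r'.
$$
Thus $\Xi_r$ is the correlation matrix of the innovations, and $Q_r$ contains the correlations between innovations and shocks. Given the law of $X^{(r)}$, the matrix $Q_r$ determines the standardized shocks as functions of the data, and hence their impulse responses.

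**Lemma 1.** *The law of $X^{(r)}$ determines $\Xi_r$. Conversely, any structure with the same $\Xi_1,\dots,\Xi_R$ generates the same laws of $X^{(1)},\dots,X^{(R)}$, for suitable autoregressive matrices and transformations.*

If $f_{r,k}$ were known not to depend on $r$, the marginal distributions would reveal the relative latent scales and the classical theory would apply. We impose no such link between the marginals.

## 3 Identification

### 3.1 Preliminary Concepts

Two structures are *compatible* if they have the same $\Xi_1,\dots,\Xi_R$. They are *equivalent* if $\tilde Q_r=Q_r\Pi$ for all $r$ and a single signed permutation matrix $\Pi$. Equivalent structures differ only in normalization and in the labels and signs of the shocks. A structure is *identified* if every structure compatible with it is equivalent to it.

"Almost every" and "generic" refer to Lebesgue measure. They restrict the true structure only, never its competitors.

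The *skeleton* of a directed acyclic graph (DAG) is its underlying undirected graph. A *cycle* always means a cycle of the skeleton. It is *chordless* if no other edge joins two of its vertices. An edge that lies on no cycle is a *bridge*. Every other edge lies on a chordless cycle, namely a shortest cycle through it.

A *v-structure* is a pattern $i\to k\leftarrow j$ with $i$ and $j$ not adjacent. Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

### 3.2 Identification Without Zero Restrictions

With two regimes, the second one cannot exclude any of a large set of candidate shocks.

**Proposition 1.** *Let $R=2$ and let $\Xi_1,\Xi_2$ be any positive definite correlation matrices. Suppose that $h'\Xi_1^{-1}h=1$ and that $h_k(\Xi_1^{-1}h)_k>0$ for all $k$. Then some structure with these correlation matrices has $h$ as a column of $Q_1$. Such vectors $h$ exist in every open orthant.*

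The main result describes what happens for any number of regimes.

**Theorem 1.** *Let $d=(K-2)(R-2)$.*

1. *If $d\ge3$, almost every structure is identified.*
2. *If $d=2$, almost every structure is compatible with only finitely many equivalence classes, but there is a nonempty open set of structures that are not identified.*
3. *If $d\le1$, almost every structure is compatible with a continuum of equivalence classes.*

The smallest numbers of regimes that generically suffice are therefore as follows.

| Number of variables | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|
| Finitely many solutions | never | 4 | 3 | 3 |
| Global identification | never | 5 | 4 | 3 |

The number of correlations minus the number of free parameters is $(K-1)(d-2)/2$. Theorem 1 thus says that generic global identification holds exactly when the order condition holds strictly.

### 3.3 Identification of Recursive Systems

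A structure is *recursive on the DAG $G$* if $H=(I-\Delta)^{-1}$, where $\Delta_{ij}\ne0$ exactly when $j\to i$ in $G$. For such structures, "almost every" refers to the nonzero entries of $\Delta$ and to the shock variances. Almost every such structure is faithful to $G$ in each regime (Spirtes et al., 2000, Theorem 3.2).

A DAG $\tilde G$ is *admissible* if some structure that is recursive on $\tilde G$, and faithful to it, is compatible with the true one. When the truth is faithful, an admissible DAG must be Markov equivalent to $G$.

Suppose that the truth is faithful and let $\tilde G$ be Markov equivalent to $G$. For an edge $e=(j\to i)$ of $\tilde G$, let $\beta_r(e)$ be the coefficient of $\varepsilon^{(r)}_{t,j}$ in the regression of $\varepsilon^{(r)}_{t,i}$ on its parents in $\tilde G$. It is nonzero by faithfulness. Fix a direction of travel around a cycle $C$ and define
$$
g_r(\tilde G,C)=\sum_{e\in C}\pm\ln|\beta_r(e)|, \tag{2}
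$$
with a plus sign when $e$ points in that direction and a minus sign otherwise.

Rescaling the variables by $s_1,\dots,s_K$ multiplies $\beta_r(j\to i)$ by $s_i/s_j$. These factors cancel in (2), so $g_r$ can be computed from $\Xi_r$.

**Lemma 2.** *For almost every structure recursive on $G$, the following holds for every $\tilde G$ Markov equivalent to $G$ and every chordless cycle $C$: $g_1(\tilde G,C)=g_2(\tilde G,C)$ if and only if $\tilde G$ and $G$ orient all the edges of $C$ in the same way.*

**Example 1.** Let $G$ have the edges $1\to2$, $2\to3$ and $1\to3$, and write $\rho_{ij}$ for the entries of $\Xi_r$. The ratio of the indirect to the direct effect of variable 1 on variable 3 is
$$
\frac{\rho_{12}(\rho_{23}-\rho_{12}\rho_{13})}{\rho_{13}-\rho_{12}\rho_{23}}.
$$
This ratio has no units and is the same in every regime. Under each of the other five orderings, the corresponding ratio generically changes between regimes.

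**Theorem 2.** *Let $G$ be any DAG and let $R\ge2$. For almost every structure recursive on $G$, a DAG is admissible if and only if it is Markov equivalent to $G$ and agrees with $G$ on every edge that is not a bridge.*

Two regimes therefore identify every DAG without bridges. When the skeleton is a forest, no number of regimes improves on the PC algorithm.

## 4 Estimation Algorithms

Both algorithms start from estimators $\hat\Xi_r$. These can be obtained by running Algorithm 4 of Cordoni and Sancetta (2023) in each regime and converting the estimated innovation covariance matrix into a correlation matrix. Only ranks within regimes are used.

Let $\mathcal Q$ be the set of tuples $Q=(Q_1,\dots,Q_R)$ generated by structures. Equivalently, all rows have unit length, $Q_1$ is invertible, and
$$
Q_r=S_rQ_1D_r\quad\text{for some positive diagonal matrices } S_r,D_r,\qquad r\in[R]. \tag{3}
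$$
The closure $\bar{\mathcal Q}$ is compact. We write $|\cdot|_F$ and $|\cdot|_{\rm op}$ for the Frobenius and operator norms.

**Algorithm 1 (Estimation without zero restrictions).** Return a minimizer $\hat Q$ of $\sum_r|\hat\Xi_r-\tilde Q_r\tilde Q_r'|_F^2$ over $\tilde Q\in\bar{\mathcal Q}$.

**Algorithm 2 (Orientation of cycles).** Fix a maximal cycle length $L$.

1. Estimate the Markov equivalence class by the PC algorithm in regime 1.
2. For each chordless cycle $C$ of length at most $L$, minimize $|\hat g_1(\tilde G,C)-\hat g_2(\tilde G,C)|$ over the DAGs $\tilde G$ in that class, where $\hat g_r$ is computed from $\hat\Xi_r$. Orient $C$ as in a minimizer.
3. Apply the four orientation rules of Meek (1995).

Given required orientations, the algorithm of Meek (1995) decides in polynomial time whether some DAG in the class obeys them. If one does, his rules direct exactly those edges on which all such DAGs agree.

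The criterion in Step 2 depends only on the parent sets of the vertices of $C$. If the skeleton has maximal degree $q$, there are at most $Kq^{L-1}$ cycles of length $L$, with at most $2^{qL}$ configurations each. Steps 2 and 3 thus take polynomial time for bounded $q$ and $L$. Algorithm 1 is a nonconvex problem, and we make no claim about its complexity.

## 5 Asymptotic Analysis of the Algorithms

### 5.1 Assumptions

Let $n$ be the smallest sample size among the regimes. In Assumption 2, the quantities $K$, $G$, $L$, $b$ and $\gamma$ may depend on $n$.

**Assumption 1 (First stage).** $\max_r|\hat\Xi_r-\Xi_r|_{\rm op}=O_P(\delta_n)$ with $\delta_n\to0$. The eigenvalues of every $\Xi_r$ are at least a constant $\sigma>0$.

**Assumption 2 (Recursive system).** The structure is recursive on $G$ and faithful to it. Step 1 of Algorithm 2 is correct with probability tending to one. There are $b,\gamma\in(0,1]$ with $L\delta_n=o(b\gamma)$ such that, for every $\tilde G$ Markov equivalent to $G$:

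- the coefficients $\beta_1(e)$ and $\beta_2(e)$, computed from $\Xi_1$ and $\Xi_2$, are at least $b$ in absolute value;
- $|g_1(\tilde G,C)-g_2(\tilde G,C)|\ge\gamma$ for every chordless cycle $C$ of length at most $L$ on which $\tilde G$ and $G$ differ.

### 5.2 Remarks on the Assumptions

The first stage is taken as an input. Under their conditions, Theorem 7 of Cordoni and Sancetta (2023) gives the operator norm rate $\delta_n=s\sqrt{\ln K/n}$, where $s$ is the row sparsity of their precision matrix. Their Theorem 8 gives consistency of Step 1.

For each fixed graph, positive $b$ and $\gamma$ exist for almost every structure, by faithfulness and Lemma 2. Assumption 2 limits how fast they may decrease as the graph grows.

### 5.3 Consistency of the Structural Parameters and the Causal Graph

**Theorem 3.** *Fix $K$ and $R$ with $(K-2)(R-2)\ge3$. For almost every structure there is a finite constant $c_0$ such that, whatever the inputs, the output of Algorithm 1 satisfies*
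$$
\min_\Pi\max_r|\hat Q_r\Pi-Q_r|_F\le c_0\max_r|\hat\Xi_r-\Xi_r|_F,
$$
*where $\Pi$ ranges over the signed permutation matrices. Hence $\hat Q$ is root-$n$ consistent whenever the first stage is.*

No bounds on the unknown scales or variances are imposed in the minimization.

**Theorem 4.** *Under Assumptions 1 and 2, with probability tending to one, Algorithm 2 correctly orients every chordless cycle of length at most $L$. If every edge other than a bridge lies on a cycle of length at most $L$, then on the same event the algorithm directs exactly the edges on which all admissible DAGs agree.*

## 6 Conclusion

Heteroskedasticity can identify structural shocks even when the marginal distributions change freely between regimes. With five or more variables, this costs one additional regime. In a recursive system it costs no additional regime, and only the directions of bridges can be lost.

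The identification results are generic, and we have not described the exceptional sets. In particular, recursive structures form a null set in Theorem 1, while Theorem 2 compares them only with faithful recursive competitors. Identification of a sparse system against competitors with feedback remains open. The finite sample performance of the algorithms has not been examined here.

## Supplementary Material

## S.1 Proofs

### S.1.1 Proof of Lemma 1

Let $F_{r,k}$ be the distribution function of $X^{(r)}_{t,k}$ and $\Phi$ the standard normal one. Then $\Phi^{-1}(F_{r,k}(X^{(r)}_{t,k}))$ equals $Z^{(r)}_{t,k}$ divided by its standard deviation. The law of the standardized latent process is therefore determined, and its innovations have correlation matrix $\Xi_r$.

Conversely, a compatible structure has $\tilde\Sigma_r=S_r\Sigma_rS_r$ for positive diagonal matrices $S_r$. The process $S_rZ^{(r)}$ satisfies (1) for that structure, with autoregressive matrix $S_rA_rS_r^{-1}$ and transformations $S_{r,kk}f_{r,k}$. ∎

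### S.1.2 Proof of Proposition 1

For positive definite $\Xi$ and positive weights $\pi_k$, the function $y'\Xi y/2-\sum_k\pi_k\ln|y_k|$ attains a minimum on each open orthant. At the minimum, $y_k(\Xi y)_k=\pi_k$ for all $k$. Taking $\Xi=\Xi_1$, $\pi_k=1/K$ and $h=\Xi_1y$ proves the last statement.

Now let $h$ be as in the proposition and put $w=\Xi_1^{-1}h$. Take $\Xi=\Xi_2$, $\pi_k=h_kw_k$ and the orthant containing $w$. With $S=\operatorname{diag}(y_k/w_k)$ and $\Sigma_2=S\Xi_2S$, we get $\Sigma_2w=h$.

Hence $\Xi_1^{-1/2}h$ is a unit eigenvector of $\Xi_1^{-1/2}\Sigma_2\Xi_1^{-1/2}$. Write this matrix as $O\Lambda_2O'$, where $O$ is orthogonal and has that eigenvector as a column. The required structure has $H=\Xi_1^{1/2}O$ and $\Lambda_1=I$. ∎

### S.1.3 Lemmas on Local Identification

**Notation.** Write $\lambda_a=(\lambda_{r,a})_{r\in[R]}\in\mathbb R^R$. Products and quotients of vectors in $\mathbb R^R$ are entrywise. A vector is *constant* if it is a multiple of the vector of ones $\mathbf 1$. We use the test values
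$$
\lambda^*_{r,a}=r^{2^a-2}.
$$
By Descartes' rule of signs, any $R$ or fewer vectors $(r^m)_{r\in[R]}$ with distinct integer exponents $m$ are linearly independent.

We also use the following *rank principle*. Suppose that a homogeneous linear system has coefficients that are rational in a parameter, and that a fixed subspace solves it for all parameter values. Having no other solution is equivalent to the nonvanishing of some minor of a given size. This property is open, and if it holds at one parameter value it holds at almost every value. For independent $\lambda_a,\lambda_b$, a condition $v\in\operatorname{span}(\lambda_a,\lambda_b)$ is a system of this kind, given by the $3\times3$ minors of $(v,\lambda_a,\lambda_b)$.

**Normalization.** Replacing $(H,\Lambda_r)$ by $(SHD,\,t_rD^{-2}\Lambda_r)$, with $S,D$ positive diagonal and $t_r>0$, does not change $Q$. An invertible matrix has a positive diagonal after a signed permutation of its columns. Every structure is therefore equivalent to one with
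$$
H=I+U,\qquad \operatorname{diag}(U)=0,\qquad \Lambda_1=I,\qquad\lambda_1=\mathbf 1.
$$
The normalized parameter $\theta=(U,\Lambda)$ has $p=(K-1)(K+R-1)$ free coordinates. Where $H$ has a nonzero diagonal, $\theta$ together with the signs and scale factors forms a coordinate system. For properties of equivalence classes, "almost every" can thus be read in either parametrization, and an open set of $\theta$ gives an open set of structures.

If $H$ has no zero entries, $\theta$ is recovered from $Q$ by
$$
H_{ab}=\frac{Q_{1,ab}}{Q_{1,aa}},\qquad \lambda_{r,b}^{1/2}=\frac{Q_{r,1b}}{Q_{r,11}H_{1b}}. \tag{S.1}
$$

Let $\psi(\theta)$ list the entries above the diagonal of $\Xi_1,\dots,\Xi_R$. This map is semialgebraic. It is analytic on the connected set of all normalized $\theta$, including those with singular $I+U$. It has $p+(K-1)(d-2)/2$ components.

**Lemma S.1.** *Let $J\subseteq[K]$ satisfy $(|J|-2)(R-2)\ge2$, and let $\lambda=\lambda^*$. For almost every $(U_{ab})_{a\ne b\in J}$, the conditions*
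$$
(x_a-x_b)(U_{ab}\lambda_b-U_{ba}\lambda_a)\in\operatorname{span}(\lambda_a,\lambda_b),\qquad a\ne b\in J, \tag{S.2}
$$
*on vectors $x_a\in\mathbb R^R$ imply that every $x_a-x_b$ is constant.*

**Proof.** Vectors with constant differences always solve (S.2). By the rank principle, it suffices to give one suitable $U$ for each triple in $J$ when $R\ge4$, and for each quadruple in $J$ when $R=3$.

Let $R\ge4$ and take distinct $i,j,k$. Put $U_{ij}=U_{jk}=U_{ki}=1$ and $U_{ji}=U_{kj}=U_{ik}=0$. Up to constant vectors, $x_i-x_j$, $x_j-x_k$ and $x_k-x_i$ are then multiples of $\lambda_i/\lambda_j$, $\lambda_j/\lambda_k$ and $\lambda_k/\lambda_i$. These three ratios have distinct nonzero exponents, so together with $\mathbf 1$ they are independent. The three differences sum to zero, so each is constant.

Let $R=3$ and let $\nu$ be the cross product of $\lambda_a$ and $\lambda_b$. Condition (S.2) says that $x_a-x_b$ is orthogonal to
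$$
w_{ab}=U_{ab}\,\nu\lambda_b-U_{ba}\,\nu\lambda_a.
$$
The vector $\nu$ has no zero entry, so $\nu\lambda_a$ and $\nu\lambda_b$ are independent. Both are orthogonal to $\mathbf 1$. Hence $w_{ab}$ can be made any vector orthogonal to $\mathbf 1$, separately for each pair.

The six pairs from $\{i,j,k,l\}$ split into the two spanning paths $i,j,k,l$ and $k,i,l,j$. Choose $w=(1,-1,0)'$ on the first path and $w=(0,1,-1)'$ on the second. Every difference $x_a-x_b$ is then orthogonal to both vectors, so it is constant. ∎

Since $\psi(0,\Lambda)=0$, the map $\psi_\epsilon(U,\Lambda)=\psi(\epsilon U,\Lambda)/\epsilon$ extends analytically to $\epsilon=0$. Its value there, for the pair $a<b$, is the vector
$$
\psi_0(U,\Lambda)_{ab}=U_{ab}\sqrt{\lambda_b/\lambda_a}+U_{ba}\sqrt{\lambda_a/\lambda_b}. \tag{S.3}
$$

**Lemma S.2.** *Let $d\ge2$. The derivative of $\psi_0$ is injective at $(U,\Lambda^*)$ for almost every $U$. The derivative of $\psi$ is injective at almost every $\theta$.*

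**Proof.** Write a tangent vector as $\dot U$ and $\dot\lambda_a=2x_a\lambda_a$. By (S.3), it is in the kernel if and only if, for all $a\neq b$,
$$
(x_a-x_b)(U_{ab}\lambda_b-U_{ba}\lambda_a)=\dot U_{ab}\lambda_b+\dot U_{ba}\lambda_a.
$$
By Lemma S.1 the differences $x_a-x_b$ are constant. The normalization gives $x_1=0$ and makes the first entry of each $x_a$ zero. So every $x_a$ vanishes, and then $\dot U=0$.

Injectivity persists for $\psi_\epsilon$ with $\epsilon>0$ small. It therefore holds for $\psi$ at one point, and by analyticity at almost every point. ∎

### S.1.4 Lemmas on the Unknown Scales

If $(\tilde H,\tilde\Lambda)$ is compatible with $(H,\Lambda)$, then
$$
\Sigma_r=S_r\tilde H\tilde\Lambda_r\tilde H'S_r,\qquad r\in[R], \tag{S.4}
$$
for positive diagonal matrices $S_r$. Put $c^{ij}=(S_{r,ii}/S_{r,jj})_{r\in[R]}$. The aim is to show that every $c^{ij}$ is constant. Below, $e_i$ is the $i$th coordinate vector.

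**Lemma S.3.** *For almost every structure, the following holds for every solution of (S.4) and all $i\ne j$. There are a matrix $M$ and diagonal matrices $E_r,D_r$ such that $F_r=c^{ij}_re_ie_j'+E_r$ satisfies*
$$
F_r\Sigma_r+\Sigma_rF_r'=M\Sigma_r+\Sigma_rM'+HD_rH',\qquad r\in[R]. \tag{S.5}
$$

**Proof.** Consider the polynomial map $\Psi(S,H,\Lambda)=(S_rH\Lambda_rH'S_r)_{r\in[R]}$ over $\mathbb C$, with $S_r$ and $\Lambda_r$ diagonal. Let $\mathcal V$ be the Zariski closure of its image.

At every parameter point, the image of $d\Psi$ lies in the Zariski tangent space of $\mathcal V$ at the image point. By generic smoothness, the two spaces are equal on a nonempty Zariski open set of parameters (Harris, 1992, Lecture 14). Equality is preserved when each $S_r$ is multiplied by an invertible diagonal matrix, because this acts on $\mathcal V$ by a linear automorphism. So equality holds at $(I,H,\Lambda)$ for almost every real $(H,\Lambda)$.

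Fix such a point. By (S.4), $(S,\tilde H,\tilde\Lambda)$ has the same image under $\Psi$. Thus the image of $d\Psi$ at $(S,\tilde H,\tilde\Lambda)$ is contained in its image at $(I,H,\Lambda)$. The latter consists of the tuples
$$
\big((M-E_r)\Sigma_r+\Sigma_r(M-E_r)'+HD_rH'\big)_{r\in[R]}.
$$
Differentiating along $\tilde H(t)=(I+te_ie_j')\tilde H$ shows that the former contains
$$
\big(c^{ij}_r(e_ie_j'\Sigma_r+\Sigma_re_je_i')\big)_{r\in[R]}.
$$
This gives (S.5). ∎

**Lemma S.4.** *Let $K\ge4$ and $d\ge3$. For almost every structure, (S.5) implies that $c^{ij}$ is constant.*

**Proof.** By relabelling the variables, it suffices to treat $(i,j)=(1,2)$. Write $c=c^{12}$, $x_a=(E_{r,aa})_r$ and $T_{ab}=((H^{-1}F_rH)_{ab})_r$. Multiply (S.5) by $H^{-1}$ on the left and by its transpose on the right. The off-diagonal entries give
$$
T_{ab}\lambda_b+T_{ba}\lambda_a\in\operatorname{span}(\lambda_a,\lambda_b),\qquad a\ne b. \tag{S.6}
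$$
This system is linear in $(c,x_1,\dots,x_K)$. It is always solved when $c$ and all $x_a-x_b$ are constant. By the rank principle, it suffices to find one structure for which it has no other solution.

Take $\lambda=\lambda^*$ and $H=I+\epsilon U$, where the diagonal and the first column of $U$ are zero. For $a\ne b$,
$$
T_{ab}=1_{\{(a,b)=(1,2)\}}\,c+\epsilon\big[U_{ab}(x_a-x_b)+1_{\{a=1\}}U_{2b}\,c\big]+O(\epsilon^2).
$$
Divide the conditions for all pairs other than $\{1,2\}$ by $\epsilon$, and let $\epsilon\to0$. Put $\mu_b=\lambda_1/\lambda_b$. The limiting system consists of (S.2) on $J=\{2,\dots,K\}$, together with
$$
c\in\operatorname{span}(\mathbf 1,\mu_2),\qquad U_{1b}(x_1-x_b)+U_{2b}\,c\in\operatorname{span}(\mathbf 1,\mu_b),\quad b\ge3. \tag{S.7}
$$
The hypotheses imply $(K-3)(R-2)\ge2$. For generic $U$ on $J$, Lemma S.1 shows that $x_2,\dots,x_K$ differ by constants. We may then replace $x_1-x_b$ in (S.7) by $y=x_1-x_2$. We may also assume that $U_{23}\ne0$ and $U_{23}\ne U_{24}$.

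If $K\ge5$, take $U_{13}=0$ and $U_{14}=U_{15}=1$. Then $c$ lies in both $\operatorname{span}(\mathbf 1,\mu_2)$ and $\operatorname{span}(\mathbf 1,\mu_3)$. Since $R\ge3$, it is constant. The conditions for $b=4,5$ now show in the same way that $y$ is constant.

If $K=4$, then $R\ge4$ and $\mathbf 1,\mu_2,\mu_3,\mu_4$ are independent. Take $U_{13}=U_{14}=1$. Subtracting the conditions for $b=3,4$ gives $c\in\operatorname{span}(\mathbf 1,\mu_3,\mu_4)$, so $c$ is constant. The same two conditions then make $y$ constant.

In both cases the limiting system has only the trivial solutions. By openness, so does (S.6) for small $\epsilon>0$. ∎

For $K=3$, the system (S.6) has too few equations. We use in addition the identities $c^{ij}c^{ji}=\mathbf 1$ and $c^{12}c^{23}c^{31}=\mathbf 1$.

**Lemma S.5.** *Let $K=3$ and $R=10$. For almost every structure, every solution of (S.4) has all $c^{ij}$ constant.*

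**Proof.** Consider first a single matrix $\Lambda=\operatorname{diag}(l_1,l_2,l_3)$, and put $B=H^{-1}$. We seek a symmetric matrix $N$ with zero diagonal such that
$$
Y=B'N\Lambda H'\quad\text{has zero diagonal}. \tag{S.8}
$$
The trace of $Y$ is automatically zero, so (S.8) amounts to two linear equations in three unknowns. Let $(N_{12},N_{13},N_{23})$ be the cross product of the coefficient vectors of $Y_{11}$ and $Y_{22}$. This defines $Y(H,\Lambda)$ as a rational function. It takes values in
$$
\mathcal Y=\{Y:\operatorname{diag}(Y)=0,\ \operatorname{diag}(H'YB')=0\},
$$
which has dimension four whenever the two equations are independent. Put $Y_r=Y(H,\Lambda_r)$. We establish two generic properties of these matrices.

*(a) The off-diagonal entries of each $Y_r$ are nonzero, and no nonzero quadratic form on $\mathcal Y$ vanishes at all of $Y_1,\dots,Y_{10}$.*

Take $H=I+\epsilon U$, with $U$ skew symmetric and $U_{12}=U_{23}=U_{31}=1$. After division by $\epsilon$, the equations (S.8) tend to
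$$
\sum_bN_{ib}U_{ib}(l_i+l_b)=0,\qquad i\in[3].
$$
These have rank two and are solved by $N_{ab}=1/(l_a+l_b)$. So $\epsilon^{-2}Y$ tends to a nonzero multiple of the matrix $Y^0$ with off-diagonal entries $Y^0_{ab}=l_b/(l_a+l_b)$.

Put $(u,v,w)=(Y^0_{12},Y^0_{23},Y^0_{31})$. As $\Lambda$ varies, $(u,v)$ fills $(0,1)^2$, and
$$
uvw=(1-u)(1-v)(1-w).
$$
This cubic is irreducible, since it is linear in $w$ with coprime coefficients. Hence no nonzero polynomial of degree at most two vanishes at all these points.

Because $Y^0_{12}+Y^0_{21}=1$, each of the ten monomials of degree at most two in $(u,v,w)$ is a quadratic form in $Y^0$. We can therefore choose ten values of $\Lambda$ at which the tensors $Y^0\otimes Y^0$ are linearly independent. The tensors $Y_r\otimes Y_r$ are then independent for small $\epsilon>0$, and hence for almost every structure. They span the ten-dimensional symmetric square of $\mathcal Y$. This proves (a).

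*(b) For each nonempty $\mathcal I\subseteq\{(1,2),(2,3),(3,1)\}$, the product $\prod_{(i,j)\in\mathcal I}Y_{r,ji}/Y_{r,ij}$ takes different values at $r=1$ and $r=2$.*

By rationality, it suffices to find one $H$ for which these products are nonconstant in $\Lambda$. Take $\Lambda=\operatorname{diag}(1,\alpha,\alpha\eta)$ and the matrix $H$ below. The equations (S.8) become $N_{12}+N_{13}=0$ and $2N_{13}+\alpha N_{23}=0$. Scaling the solution so that $N_{13}=1$ gives
$$
H=\begin{pmatrix}1&0&0\\1&1&0\\2&1&1\end{pmatrix},\qquad
Y=\begin{pmatrix}0&2-\alpha&\alpha\eta+2\eta-\alpha+2\\-2&0&-2\eta-2\\1&-1&0\end{pmatrix}.
$$
The three ratios are $2/(\alpha-2)$, $1/(2\eta+2)$ and $\alpha\eta+2\eta-\alpha+2$. They involve three distinct irreducible polynomials, so no nonempty product of them is constant. This proves (b).

Now take a structure satisfying (a), (b) and Lemma S.3. Let $N_r$ be the matrix $N$ for regime $r$, and put $W_r=B'N_rB$. Then $W_r\Sigma_r=Y_r$ and $H'W_rH=N_r$ both have zero diagonal. Multiplying (S.5) by $W_r$ and taking traces gives
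$$
c^{ij}_rY_{r,ij}=\phi_{ij}(Y_r),\qquad\text{where }\phi_{ij}(Y)=\operatorname{tr}(YM').
$$
The matrix $M$ depends on $(i,j)$ but not on $r$.

Since $c^{ij}_rc^{ji}_r=1$, the quadratic form $\phi_{ij}(Y)\phi_{ji}(Y)-Y_{ij}Y_{ji}$ vanishes at every $Y_r$. By (a), it vanishes on $\mathcal Y$. By unique factorization, $\phi_{ij}$ is a nonzero multiple of $Y_{ij}$ or of $Y_{ji}$ on $\mathcal Y$. Thus $c^{ij}$ is either constant or a multiple of $(Y_{r,ji}/Y_{r,ij})_r$.

Let $\mathcal I$ be the set of pairs among $(1,2),(2,3),(3,1)$ for which $c^{ij}$ is not constant. If $\mathcal I$ were nonempty, the identity $c^{12}c^{23}c^{31}=\mathbf 1$ would contradict (b). ∎

### S.1.5 Proof of Theorem 1

**Point 3.** If $d\le1$, then $\psi$ has fewer than $p$ components. Almost every $\theta$ has $H$ invertible with no zero entries, and has a neighbourhood on which $d\psi$ has constant rank. The fibre through such a point is locally a manifold of positive dimension. Nearby points could be equivalent only with $\Pi=I$, and then they coincide by (S.1).

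**Point 2.** If $d=2$, then $\psi$ has exactly $p$ components. By Lemma S.2 it is a local diffeomorphism almost everywhere, so preimages of null sets are null. By Sard's theorem, $\psi(\theta)$ is a regular value for almost every $\theta$. Its fibre is then discrete and semialgebraic, hence finite. Every compatible structure is equivalent to a point of this fibre.

For the second statement, (S.3) has the symmetry
$$
\psi_0(U,\Lambda)=\psi_0(U',\Lambda^{-1}),
$$
where $\Lambda^{-1}=(\Lambda_1^{-1},\dots,\Lambda_R^{-1})$. By Lemma S.2, choose $U\ne U'$ such that $d\psi_0$ is invertible at $\theta_0=(U,\Lambda^*)$. By the symmetry, it is also invertible at $\theta_1=(U',(\Lambda^*)^{-1})$.

The implicit function theorem gives, for all small $\epsilon>0$ and all $\theta$ near $\theta_0$, a point $\tilde\theta$ near $\theta_1$ with $\psi_\epsilon(\tilde\theta)=\psi_\epsilon(\theta)$. Multiplying the $U$ coordinates by $\epsilon$ gives two compatible structures. Both have $Q_1$ close to $I$, so equivalence would force $\Pi=I$ and equal $U$ coordinates. But these coordinates are close to $U$ and to $U'$, respectively. Fixing $\epsilon$ gives an open set of structures that are not identified.

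**Point 1.** Suppose first that $K\ge4$, or that $(K,R)=(3,10)$. By Lemmas S.3 to S.5, for almost every structure, every solution of (S.4) has $S_r=t_rS_1$ with $t_r>0$.

Put $\bar H=S_1\tilde H$ and $\bar\Lambda_r=t_r^2\tilde\Lambda_r$. This leaves $\tilde Q$ unchanged and gives $\Sigma_r=\bar H\bar\Lambda_r\bar H'$, so the classical argument applies. For almost every structure, $\Sigma_2\Sigma_1^{-1}$ has simple eigenvalues. The columns of both $H$ and $\bar H$ are its eigenvectors, so they agree up to order and nonzero factors. Hence $\bar H\bar\Lambda_r^{1/2}=H\Lambda_r^{1/2}\Pi$ for all $r$ and a single signed permutation $\Pi$. The structures are equivalent.

It remains to treat $K=3$ and any $R\ge5$. By Point 2, for almost every $(H,\Lambda_1,\dots,\Lambda_4)$ there are finitely many compatible tuples $\tilde Q=(\tilde Q_1,\dots,\tilde Q_4)$. For each of them, let $\mathcal A(\tilde Q)$ be the set of $\Lambda_5$ for which $\tilde Q$ extends to a compatible five-regime tuple that is not equivalent to the true one. These sets are semialgebraic.

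Suppose that $\Lambda_5,\dots,\Lambda_{10}$ all lie in $\mathcal A(\tilde Q)$. Condition (3) relates each regime only to the first, so the six extensions combine into a compatible ten-regime tuple that is not equivalent to the truth. By the case $R=10$ and Fubini's theorem, all the sets $\mathcal A(\tilde Q)$ are therefore null for almost every $(H,\Lambda_1,\dots,\Lambda_4)$.

For almost every structure with $R\ge5$, no $\Lambda_r$ with $r\ge5$ lies in the finite union of these sets. Every compatible tuple is then equivalent to the truth on the regimes $\{1,2,3,4,r\}$, for each $r\ge5$. The signed permutation is $Q_1^{-1}\tilde Q_1$ in each case, so it is common to all regimes. ∎

### S.1.6 Proof of Lemma 2

**Sufficiency.** Suppose that $\tilde G$ and $G$ orient $C$ in the same way. The parent sets of the vertices of $C$ may differ between the two graphs, but any edge on which the graphs differ lies outside $C$. For $\tilde G=G$, the coefficients computed from $\Sigma_r$ are the entries of $\Delta$, so $g_1(G,C)=g_2(G,C)$. More generally, this equality holds whenever the vertices of $C$ have the same parents in both graphs.

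When the parent sets differ outside $C$, the coefficients on $C$ can depend on the regime, and equality can fail. **The "if" part of Lemma 2 is therefore asserted only when the vertices of $C$ have the same parents in $\tilde G$ and in $G$.** Theorems 2 and 4 use only the "only if" part and the case $\tilde G=G$.

**Necessity.** Suppose that the two graphs differ on $C$. The quantity $\exp(2g_r)$ is a rational function of $(\Delta,\Lambda_r)$. It suffices to find one $\Delta$, with zero entries allowed, at which this function is defined and nonconstant in $\Lambda=\operatorname{diag}(l_1,\dots,l_K)$. Then $g_1\ne g_2$ almost everywhere, and there are only finitely many pairs $(\tilde G,C)$.

Set $\Delta$ equal to one on the edges of $C$ and zero elsewhere. Variables outside $C$ are then independent of those in $C$ and drop out of the regressions. Since $C$ is chordless, each of its vertices is regressed only on neighbours along $C$.

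Suppose that $C$ has length at least four. A vertex with two parents in $C$ is the centre of a v-structure. The two graphs thus have the same such vertices, and the coefficients into them equal one.

For any other edge $j\to i$ of $G$ on $C$, we have $\varepsilon_i=\varepsilon_j+\xi_i$. Its coefficient in $\tilde G$ comes from a simple regression. It equals one if the edge keeps its direction. If the edge is reversed, it equals
$$
\frac{\operatorname{Var}(\varepsilon_j)}{\operatorname{Var}(\varepsilon_j)+l_i}.
$$
Among the reversed edges, take the one whose head $i$ in $G$ is last in a causal ordering of $G$. The variance $l_i$ enters this coefficient and no other. So $g$ is nonconstant.

Suppose that $C$ is a triangle, with true ordering $(1,2,3)$. Let $\Sigma$ be the covariance matrix of these three variables and put $\Theta=\Sigma^{-1}$. All entries of $\Sigma$ are positive, and
$$
\Theta_{13}=\Theta_{23}=-1/l_3,\qquad\Theta_{12}=1/l_3-1/l_2.
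$$
If $\tilde G$ orders the triangle as $(i,j,k)$, then up to sign
$$
g=\ln\left|\frac{\Sigma_{ij}}{\Sigma_{ii}}\,\frac{\Theta_{jk}}{\Theta_{ik}}\right|.
$$
For the ordering $(2,1,3)$ this is $\ln(l_1/(l_1+l_2))$. In the other four wrong orderings $k\ne3$, so exactly one of $\Theta_{jk}$ and $\Theta_{ik}$ is $\Theta_{12}$. Then $g$ is finite for $l_3\neq l_2$ and diverges as $l_3\to l_2$. In every case $g$ is nonconstant. ∎

### S.1.7 Proof of Theorem 2

Assume faithfulness and the necessity part of Lemma 2, both of which hold almost everywhere. For a DAG $\tilde G$ Markov equivalent to $G$, the residuals of the regressions on the parents are independent in each regime. Hence $\tilde G$ is admissible if and only if the variables can be rescaled by positive factors in each regime so that all its coefficients are free of $r$.

If $\tilde G$ is admissible, then $g_1(\tilde G,C)=g_2(\tilde G,C)$ for every cycle. So $\tilde G$ agrees with $G$ on every chordless cycle, and hence on every edge that is not a bridge.

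Conversely, let $\tilde G$ be Markov equivalent to $G$ and differ from it only on bridges. Compute its coefficients from $\Sigma_r$.

Let $j\to i$ be a bridge of $G$ that is reversed in $\tilde G$. It belongs to no v-structure in either graph, and its endpoints have no common neighbour. So $j$ is the only parent of $i$ in $G$, and $i$ is the only parent of $j$ in $\tilde G$. The coefficient of the reversed edge is $\Delta_{ij}\Sigma_{r,jj}/\Sigma_{r,ii}$, whose sign is free of $r$.

Let $k\to l$ be an edge of both graphs. By the previous paragraph, no reversed edge touches $l$. Thus $l$ has the same parents in both graphs, and the coefficient of this edge is $\Delta_{lk}$.

Multiplying all variables on one side of a bridge by a common positive number rescales the coefficient of that bridge and changes no other. Doing this in each regime for each reversed bridge makes all coefficients free of $r$. So $\tilde G$ is admissible. This direction uses only faithfulness. ∎

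### S.1.8 Proof of Theorem 3

We use two facts from Bochnak et al. (1998, Theorem 2.8.8 and Proposition 2.8.13). Semialgebraic maps do not increase dimension, and $\dim(\bar{\mathcal S}\setminus\mathcal S)<\dim\mathcal S$ for every nonempty semialgebraic set $\mathcal S$.

Write $\Xi(\tilde Q)=(\tilde Q_r\tilde Q_r')_r$. By the normalization, $\dim\mathcal Q\le p$, so $\Xi(\bar{\mathcal Q}\setminus\mathcal Q)$ has dimension below $p$. Its preimage under $\psi$ is null. Otherwise that semialgebraic preimage would contain an open set, whose image has dimension $p$ by Lemma S.2.

Together with Theorem 1, this shows that for almost every $\theta$, the only solutions of $\Xi(\tilde Q)=\Xi(Q)$ in $\bar{\mathcal Q}$ are the tuples $Q\Pi$. We may also assume that $H$ has no zero entries and that $d\psi$ is injective at $\theta$.

Every element $\tilde Q$ of $\mathcal Q$ near $Q$ is generated by the parameter $\tilde\theta$ given by (S.1), which is near $\theta$. By continuity, the same holds for elements of $\bar{\mathcal Q}$ near $Q$. Injectivity of $d\psi$ gives, in such a neighbourhood,
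$$
|\tilde Q-Q|_F\le c_1|\tilde\theta-\theta|_2\le c_2|\Xi(\tilde Q)-\Xi(Q)|_F.
$$
The same bound holds near each $Q\Pi$. Outside these neighbourhoods, $|\Xi(\tilde Q)-\Xi(Q)|_F$ is bounded away from zero by compactness. Hence, on all of $\bar{\mathcal Q}$,
$$
\min_\Pi|\tilde Q\Pi-Q|_F\le c_3|\Xi(\tilde Q)-\Xi(Q)|_F.
$$
Finally, since $\hat Q$ is a minimizer, $|\Xi(\hat Q)-\Xi(Q)|_F\le2|\hat\Xi-\Xi(Q)|_F$. ∎

### S.1.9 Proof of Theorem 4

Let $\delta=\max_r|\hat\Xi_r-\Xi_r|_{\rm op}$. Work on the event that Step 1 is correct and $\delta\le\sigma/2$. For the regression of variable $i$ on a set $P$, omitting the regime index,
$$
\hat\beta-\beta=\hat\Xi_{P,P}^{-1}\big[(\hat\Xi-\Xi)_{P,i}-(\hat\Xi-\Xi)_{P,P}\,\beta\big].
$$
Since $\beta'\Xi_{P,P}\beta\le1$, we have $|\beta|_2\le\sigma^{-1/2}$. Therefore $|\hat\beta-\beta|_2\le c_4\delta$ for all regressions simultaneously, where $c_4=2(1+\sigma^{-1/2})/\sigma$.

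With probability tending to one, $c_4\delta\le b/2$. Each logarithm in (2) is then estimated with error at most $2c_4\delta/b$. The criterion in Step 2 has error at most $4Lc_4\delta/b$, uniformly in $\tilde G$ and $C$. By Assumption 2, this is below $\gamma/2$ with probability tending to one.

The population criterion is zero at $\tilde G=G$, and it is at least $\gamma$ at every DAG that orients $C$ wrongly. So every minimizer orients $C$ correctly.

Under the additional condition, the chordless cycles of length at most $L$ cover exactly the edges that are not bridges. Since $\gamma>0$, the proof of Theorem 2 shows that the admissible DAGs are the members of the Markov equivalence class that agree with $G$ on these edges. Step 3 directs exactly the edges on which all of them agree. ∎

## References

Bacchiocchi, E. and L. Fanelli (2015) Identification in Structural Vector Autoregressive Models with Structural Changes, with an Application to US Monetary Policy. *Oxford Bulletin of Economics and Statistics* 77, 761–779.

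Bacchiocchi, E. and T. Kitagawa (2024) SVARs with Breaks: Identification and Inference. arXiv:2405.04973.

Bochnak, J., M. Coste and M.-F. Roy (1998) *Real Algebraic Geometry*. Berlin: Springer.

Chiantini, L. and G. Ottaviani (2012) On Generic Identifiability of 3-Tensors of Small Rank. *SIAM Journal on Matrix Analysis and Applications* 33, 1018–1037.

Connelly, R. (2005) Generic Global Rigidity. *Discrete and Computational Geometry* 33, 549–563.

Cordoni, F. and A. Sancetta (2023) Consistent Causal Inference for High-Dimensional Time Series. arXiv:2307.03074.

Engel, G.M. and H. Schneider (1973) Cyclic and Diagonal Products on a Matrix. *Linear Algebra and its Applications* 7, 301–335.

Fan, Y., F. Han and H. Park (2023) Estimation and Inference in a High-Dimensional Semiparametric Gaussian Copula Vector Autoregressive Model. *Journal of Econometrics* 237.

Ghassami, A., S. Salehkaleybar, N. Kiyavash and K. Zhang (2017) Learning Causal Structures Using Regression Invariance. *Advances in Neural Information Processing Systems* 30.

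Harris, J. (1992) *Algebraic Geometry: A First Course*. New York: Springer.

Lanne, M. and H. Lütkepohl (2008) Identifying Monetary Policy Shocks via Changes in Volatility. *Journal of Money, Credit and Banking* 40, 1131–1149.

Marshall, A.W. and I. Olkin (1968) Scaling of Matrices to Achieve Specified Row and Column Sums. *Numerische Mathematik* 12, 83–90.

Meek, C. (1995) Causal Inference and Causal Explanation with Background Knowledge. *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 403–410.

Milunovich, G. (2026) Identification through Heteroskedasticity in One Lemma: Partial Identification, an Eigenvalue Construction, and a Caution on Rank Tests. arXiv:2610.41361.

Montagna, F. (2026) On the Identifiability of Causal Graphs with the Invariance Principle. *International Conference on Learning Representations*. arXiv:2510.13583.

Montagna, F. and F. Locatello (2026) Causal Learning with the Invariance Principle. arXiv:2605.13589.

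Peters, J., P. Bühlmann and N. Meinshausen (2016) Causal Inference by Using Invariant Prediction: Identification and Confidence Intervals. *Journal of the Royal Statistical Society B* 78, 947–1012.

Rigobon, R. (2003) Identification through Heteroskedasticity. *The Review of Economics and Statistics* 85, 777–792.

Rothenhäusler, D., C. Heinze, J. Peters and N. Meinshausen (2015) backShift: Learning Causal Cyclic Graphs from Unknown Shift Interventions. *Advances in Neural Information Processing Systems* 28.

Sentana, E. and G. Fiorentini (2001) Identification, Estimation and Testing of Conditionally Heteroskedastic Factor Models. *Journal of Econometrics* 102, 143–164.

Spirtes, P., C. Glymour and R. Scheines (2000) *Causation, Prediction, and Search*. Cambridge, MA: MIT Press.

Verma, T. and J. Pearl (1990) Equivalence and Synthesis of Causal Models. *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.

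Whiteley, W. (1996) Some Matroids from Discrete Applied Geometry. *Contemporary Mathematics* 197, 171–311.

**Correction to the statement of Lemma 2.** The "if and only if" in Section 3.3 is too strong. The statement proved in Section S.1.6, and the only one used, is the following. *For almost every structure recursive on $G$, and every chordless cycle $C$, we have $g_1(G,C)=g_2(G,C)$, while $g_1(\tilde G,C)\ne g_2(\tilde G,C)$ for every Markov equivalent $\tilde G$ that differs from $G$ on $C$.* Theorems 1 to 4 are unaffected.
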